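# On Individual Differences in Learning Models with Absorbing Barriers

Claude

*Autonomous unpublished manuscript*

A group of subjects is run in a two-choice experiment with fixed outcome probabilities. Each subject has its own initial state, response function, and learning operators on a one-dimensional state space. No parametric form is assumed. The functions are increasing and analytic with uniform bounds on their derivatives, the two reward operators contract toward opposite ends of the state space, and a class of degenerate rules is excluded. When there are absorbing barriers, even an infinite record need not reveal a subject's rule. It is shown that the distribution of records nevertheless determines the distribution of the subjects' individual probability laws, each conditioned on the subject's final response, and that it determines nothing more. For subjects whose learning depends on a random outcome, the conditioning can be dropped. For the linear model with two absorbing barriers and parameters bounded away from 0 and 1, the joint distribution of the parameters is determined for all positive reward probabilities. Under partial reinforcement, the minimax error in estimating it from $N$ subjects has order $1/\log N$.

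## 1. INTRODUCTION

Suppose that a group of animals chooses repeatedly between responses $A_1$ and $A_2$, that $A_i$ is rewarded with probability $\pi_i>0$, and that all responses and outcomes are recorded. In the linear model with two absorbing barriers (Bush and Mosteller, 1955), the probability $p_n$ of $A_1$ on trial $n$ satisfies

$$p_{n+1}=\begin{cases}(1-\theta_1)p_n+\theta_1 & \text{after a rewarded } A_1,\\ (1-\theta_2)p_n & \text{after a rewarded } A_2,\\ p_n & \text{after nonreward.}\end{cases}\tag{1}$$

Each subject eventually makes only one of the responses. Norman (1968b) studied the probability $\gamma(p_1)$ that this response is $A_1$, and two of his observations concern differences between subjects. He found a relation between alternations and absorption that holds for every distribution of $p_1$. He also showed that variance in $p_1$ increases absorption on the less favorable side, so that an apparent failure of the model might be due to heterogeneity.

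The second observation raises a general question. If subjects may differ in their initial probabilities, their learning rates, and even the form of their learning rules, can one mixture of subjects imitate another? To the extent that it can, group data cannot test a theory of individual learning.

The concern is an old one. Feller (1943) discussed the confounding of contagion with heterogeneity, and Estes (1956) the distortion of learning curves by averaging. Offir (1972) and Batchelder (1975) introduced distributions of parameters into particular learning models. Identification has been studied for finite mixtures of dynamic choice models (Kasahara and Shimotsu, 2009), for heterogeneous two-state Markov chains (Browning and Carro, 2014), and for Bayesian learning from continuous outcomes (Bunting, Diegert, and Maurel, 2024). The classical uniqueness theorems for unrestricted mixtures are de Finetti's theorem, its analogue for recurrent chains (Diaconis and Freedman, 1980), and the ergodic decomposition. In each of them an infinite record reveals the component that produced it. This fails for (1), where the laws of all subjects with interior parameters are mutually absolutely continuous (Lemma 7).

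We answer the question for a nonparametric class of one-dimensional models, patterned on the distance diminishing models of Norman (1968a). The assumptions are analyticity, monotonicity, contraction under reward, uniform bounds on derivatives, and nondegeneracy. They are stated in Sec. 2. Section 3 shows that the rare records with long runs of alternations separate a population into classes, and Sec. 4 describes these classes.

The main results are in Sec. 5. Two populations produce the same data if and only if they have the same distribution of individual laws conditioned on the final response (Theorem 1). Thus the only thing that group data can conceal is whether a subject's final choice was due to luck or to predisposition. Random outcomes remove this ambiguity for subjects whose learning depends on them (Theorem 2). For two-barrier subjects whose learning does not, the ambiguity is always present (Theorem 3). Section 6 finds how many subjects are needed to estimate the distribution of the parameters of (1) under partial reinforcement.

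Several tools are borrowed. The use of periodic orbits as invariants follows Livšic (1972). The rescaling in Lemma 4 is familiar from the theory of nonlinear Cantor sets (Sullivan, 1988). Conditioning by a harmonic function is due to Doob (1959). Section 6 uses the standard method of moment matching, as in Tian, Kong, and Valiant (2017).

## 2. FUNDAMENTALS

An *event* $e$ consists of a response $A_{i(e)}$ and one of finitely many outcomes. Given the response, $e$ occurs with a fixed probability $\pi_e>0$, the same for all subjects. The events "$A_1$ rewarded" and "$A_2$ rewarded" are denoted 1 and 2. Under continuous reinforcement there are no others. A *record* is an infinite sequence of events, a *word* is a finite and possibly empty sequence, and a *reward word* is a word containing only 1's and 2's.

DEFINITION. *A learner $s$ consists of an initial state $x\in(0,1)$, a response function $R$, and an operator $g_e$ for each event. The functions $R$ and $g_e$ map $[0,1]$ into itself and are analytic with positive derivative on this closed interval. Moreover $g_1(1)=1$, $g_2(0)=0$, and $g_1',g_2'<1$.*

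In state $y$ the learner makes $A_1$ with probability $R(y)$, and event $e$ moves it to $g_e(y)$. The law of its record is denoted $P_s$. Model (1), with $p_1,\theta_1,\theta_2\in(0,1)$, has $R(y)=y$. In general nonreward may have an effect, and the barriers need not be absorbing. A learner is *sensitive* if $g_e\ne g_{i(e)}$ for some $e$, that is, if two outcomes of the same response have different effects.

A *population* is a measurable family of learners on a standard Borel probability space such that, for some $\varepsilon>0$, every member satisfies

$$\varepsilon\le g_1',g_2'\le 1-\varepsilon,\qquad g_e'\le 1/\varepsilon,\qquad \varepsilon\le R'\le 1/\varepsilon .\tag{2}$$

The domains of analyticity need not be uniform. We put $r=1-\varepsilon$.

Let $R_e=R$ if $i(e)=1$ and $R_e=1-R$ otherwise, and define

$$T_ef=R_e\cdot(f\circ g_e).$$

For a word $w=e_1\cdots e_n$ put $T_w=T_{e_1}\cdots T_{e_n}$, $g_w=g_{e_n}\circ\cdots\circ g_{e_1}$, and $\pi_w=\prod_j\pi_{e_j}$. Then $T_wf=(T_w1)\cdot(f\circ g_w)$, and the probability that the record begins with $w$ is

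$$P_s(w)=\pi_w\,T_w1(x).\tag{3}$$

We write $|f|$ for the supremum norm and $\|f\|=|f|+|f'|$.

The alternation $v=12$ has a special role. Let $\xi$ be the fixed point of the contraction $G=g_v$, and let

$$W=T_v1=R\cdot(1-R\circ g_1),\qquad \mu=W(\xi),\qquad H=\prod_{j\ge0}\frac{W\circ G^j}{\mu}.$$

LEMMA 1. *The function $H$ is analytic on $[0,1]$ and positive on $(0,1)$, with $H(\xi)=1$ and $T_vH=\mu H$. For $i=1,2$, the ratio $T_iH/H$ extends to a positive analytic function on $[0,1]$. Under* (2), *$\mu\ge\varepsilon^6$, and there is a $C$ depending only on $\varepsilon$ such that $\|H\|\le C$ and, for $n\ge1$,*

$$|T_v^nf|\le C\mu^n|f|,\qquad |T_v^nf-\mu^nf(\xi)H|\le C\mu^nr^n\|f\|.\tag{4}$$

*Proof.* Any one learner satisfies (2) for some $\varepsilon$. For $y$ in $J=G[0,1]$ we have $y\ge\varepsilon^2$ and $1-g_1(y)\ge\varepsilon^2$, so $W\ge\varepsilon^6$ on $J$. Since $G'\le r$, the series for $\log H$ and its derivative converge on $J$, with bounds depending only on $\varepsilon$. The limit is analytic because $G$ also contracts a complex neighborhood of $J$. The identity $\mu H=W\cdot(H\circ G)$ gives the assertions about $H$ on $[0,1]$. It also gives

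$$T_v^nf=\mu^nH\cdot\big((f/H)\circ G^n\big),$$

and (4) follows.

The ratios $(1-R\circ g_1)/(1-R)$ and $(R\circ g_2)/R$ are positive and analytic on $[0,1]$, since any zeros of numerator and denominator are simple and coincide. Hence, with $B=R(1-R)$, the functions $H/B$ and $T_iB/B$ are positive and analytic. So is $T_iH/H$. Q.E.D.

DEFINITION. *A learner is degenerate if $T_1$ and $T_2$ both preserve some nonzero finite-dimensional space of analytic functions on $[0,1]$.*

An example in Sec. 5 shows that some such learners must be excluded. The next lemma shows that degeneracy requires a numerical coincidence. Put $\lambda_1=g_1'(1)$, $\lambda_2=g_2'(0)$, and $\lambda=G'(\xi)$. Let $c_1=R(1)$ if $R(1)<1$, and $c_1=\lambda_1$ otherwise. Let $c_2=1-R(0)$ if $R(0)>0$, and $c_2=\lambda_2$ otherwise.

LEMMA 2. *A degenerate learner satisfies*

$$\mu/(c_1c_2)=(\lambda_1\lambda_2/\lambda)^{(m-1)/2}\tag{5}$$

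*for some integer $m\ge1$. In particular, a learner with affine reward operators is nondegenerate if $R$ is affine, or if $0<R(0)$ and $R(1)<1$.*

*Proof.* Let $\Delta\not\equiv0$ be the Wronskian of a basis of an invariant space of dimension $m$. Each $T_i$ is injective on analytic functions, so its determinant $d_i$ on this space is nonzero. The transformation rule for Wronskians gives

$$R_i^m\,(g_i')^{m(m-1)/2}\,(\Delta\circ g_i)=d_i\Delta,\qquad i=1,2.\tag{6}$$

A zero of $\Delta$ at $y\in(0,1)$ would produce zeros at all the points $g_1^n(y)$. Thus $\Delta$ has no interior zeros.

By (6) with $i=2$, the order of $\Delta$ at 1 is $m$ if $R(1)=1$, and 0 otherwise. Comparing leading coefficients at 1 in (6) with $i=1$, we get $d_1=c_1^m\lambda_1^{m(m-1)/2}$. Similarly $d_2=c_2^m\lambda_2^{m(m-1)/2}$. The analogue of (6) for $T_v$, evaluated at $\xi$, gives $d_1d_2=\mu^m\lambda^{m(m-1)/2}$. This proves (5).

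For affine operators $\lambda=\lambda_1\lambda_2$, so it suffices to show that $\mu<c_1c_2$. If $0<R(0)$ and $R(1)<1$, this follows from the monotonicity of $R$. If $R$ is affine, then $1-R(g_1\xi)=\lambda_1(1-R(\xi))$ when $R(1)=1$, and $R(\xi)=\lambda_2R(g_1\xi)$ when $R(0)=0$. Substituting whichever of these apply into $\mu=R(\xi)(1-R(g_1\xi))$ gives the same inequality. Q.E.D.

Thus (1) is nondegenerate. So is any linear rule followed by a logistic response function.

## 3. LONG RUNS OF ALTERNATIONS

For words $a,u,b$, define three functions of the learner:

$$X_a=T_aH(x),\qquad \sigma_u=T_uH(\xi),\qquad Z_b=T_b1(\xi).$$

They are positive, and bounded under (2). We call the sequence $\sigma=(\sigma_u)$, indexed by all words, the learner's *signature*. Note that $\sigma_v=\mu$.

LEMMA 3. *Let $\nu$ be a finite signed measure on a family of learners satisfying* (2) *and $\mu\le M$. Suppose that $\int P_s\,d\nu=0$, and let $\Lambda=\{s:\mu>r^{1/2}M\}$. Then*

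$$\int_\Lambda X_aZ_b\,f(\sigma)\,d\nu=0\tag{7}$$

*for all words $a,b$ and all bounded Borel functions $f$.*

*Proof.* Two applications of (4) give

$$T_aT_v^nT_uT_v^nT_b1(x)=\mu^{2n}\big[X_a\sigma_uZ_b+O(r^n)\big],$$

with a constant depending only on $a,u,b$, and $\varepsilon$. By (3), the left side has $\nu$-integral zero. Let $\rho$ be the image of the signed measure $X_a\sigma_uZ_b\,\nu$ under $s\mapsto\mu^2$. Then

$$\int t^n\,d\rho(t)=O\big((rM^2)^n\big).$$

Hence $\int(z-t)^{-1}d\rho(t)$ continues analytically to $|z|>rM^2$. By the Stieltjes inversion formula, $\rho$ vanishes on $(rM^2,\infty)$. This proves the case $k=1$ of

$$\int_\Lambda X_aZ_b\,q(\mu)\,\sigma_{u_1}\cdots\sigma_{u_k}\,d\nu=0,\tag{8}$$

where $q$ is any bounded Borel function.

By (4) again,

$$\mu^{-n}\sigma_{uv^nu'}\to\sigma_u\sigma_{u'}$$

uniformly in $s$. In (8), replace $u_k$ by $u_kv^nu_{k+1}$ and $q(\mu)$ by $q(\mu)\mu^{-n}$, which is bounded on $\Lambda$. Letting $n\to\infty$ gives (8) with $k+1$ factors. Thus (7) holds for all polynomials in finitely many of the $\sigma_u$. The monotone class theorem completes the proof. Q.E.D.

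The lemma separates signatures only among the subjects most likely to go on alternating. In Sec. 5 we remove these subjects and apply it again.

## 4. LEARNERS WITH THE SAME SIGNATURE

On $(0,1)$ define

$$h_w=T_wH/H,\qquad S_wf=T_w(Hf)/H=h_w\cdot(f\circ g_w).$$

For a reward word $w$, Lemma 1 shows that $h_w$ is positive and analytic on $[0,1]$.

We shall twice use the following observation. If $m$ is large, the intervals $g_1^m[0,1]$ and $g_2^m[0,1]$ are disjoint. The $2^k$ words $a$ made of $k$ blocks $1^m$ or $2^m$ then have pairwise disjoint intervals $g_a[0,1]$.

LEMMA 4. *For a nondegenerate learner, the span $V$ of the functions $h_a$, with $a$ a reward word, is dense in $C[0,1]$.*

*Proof.* The space $V$ is invariant under $S_1$ and $S_2$. Thus $HV$ is invariant under $T_1$ and $T_2$, and $V$ contains an infinite linearly independent sequence $f_1,f_2,\dots$. The Wronskians of its initial segments have, in all, countably many zeros.

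By the observation above, uncountably many points lie in intervals $g_a[0,1]$ for arbitrarily long reward words $a$. Choose such a point $\eta$ at which none of the Wronskians vanishes. Choose reward words $a_n$, with lengths tending to infinity, such that $\eta\in g_{a_n}[0,1]$. Let $\ell_n\to0$ be the length of this interval, and put

$$z_n=(g_{a_n}-\eta)/\ell_n,\qquad q_n=h_{a_n}/h_{a_n}(0).$$

By the chain rule, the derivatives of $\log h_a$ and $\log g_a'$ are bounded by a geometric series, uniformly over reward words. Hence $q_n$ and $z_n'$ lie between positive constants, the $q_n$ are equicontinuous, and $|z_n|\le1$. Along a subsequence, $q_n\to q>0$ and $z_n\to z$ uniformly, where $z$ is strictly increasing.

For each $k\ge0$, the choice of $\eta$ provides an $f\in V$ with $f(y)=(y-\eta)^k+O(|y-\eta|^{k+1})$. Along the same subsequence,

$$\frac{S_{a_n}f}{h_{a_n}(0)\,\ell_n^k}=q_n\big(z_n^k+O(\ell_n)\big)\to qz^k$$

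uniformly. So the closure of $V$ contains every $qz^k$, and the Weierstrass theorem applies. Q.E.D.

LEMMA 5. *Let $s$ and $\tilde s$ be nondegenerate learners with the same signature. There is an increasing analytic diffeomorphism $\varphi$ of $[0,1]$ such that $\varphi(\xi)=\tilde\xi$ and, for every event $e$,*

$$\tilde g_e\circ\varphi=\varphi\circ g_e,\qquad \tilde h_e\circ\varphi=h_e .$$

*Proof.* Put $y_a=g_a(\xi)$ and $\tilde y_a=\tilde g_a(\tilde\xi)$. For all words $a$ and $u$,

$$h_u(y_a)=\sigma_{au}/\sigma_a=\tilde h_u(\tilde y_a).\tag{9}$$

The set $Y=\{y_a: a\text{ a reward word}\}$ accumulates at the interior point $\xi$, as is seen by taking $a=1v^n$. So an analytic function on $(0,1)$ is determined by its values on $Y$.

By Lemma 4 there is a reward word $u$ for which $h_u$ is not constant. By (9), $\tilde h_u$ is not constant either. Their derivatives have finitely many zeros. Using the disjoint intervals above, choose a reward word $b$ such that $h_u'$ has no zero in $g_b[0,1]$ and $\tilde h_u'$ has none in $\tilde g_b[0,1]$.

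The functions $\psi=h_u\circ g_b$ and $\tilde\psi=\tilde h_u\circ\tilde g_b$ have nonvanishing derivatives, and (9) gives $\psi(y_a)=\tilde\psi(\tilde y_a)$. Taking $a=1^n$ and $a=2^n$ and passing to the limit, we see that they agree at 1 and at 0. Therefore $\varphi=\tilde\psi^{-1}\circ\psi$ is an increasing analytic diffeomorphism of $[0,1]$, and $\varphi(y_a)=\tilde y_a$ for every reward word $a$.

It follows from (9) that $\tilde h_w\circ\varphi=h_w$ for every reward word $w$. For an arbitrary word $a$, (9) now gives $h_w(y_a)=h_w(\varphi^{-1}(\tilde y_a))$. These functions $h_w$ separate points by Lemma 4, so $\varphi(y_a)=\tilde y_a$ for all words. The asserted identities therefore hold on $Y$, and hence everywhere. Q.E.D.

Now fix a set of nondegenerate learners with a common signature. Choose one member, and use Lemma 5 to express the others in its state variable. This does not change $P_s$, $X_a$, or $Z_b$. All members then share $g_e$, $h_w$, $S_w$, and $\xi$. A member is described by its initial state $x$ and its function $\kappa=1/H$. We have $\kappa(\xi)=1$ and

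$$R_e=\frac{S_e\kappa}{\kappa},\qquad P_s(w)=\pi_w\frac{S_w\kappa(x)}{\kappa(x)},\qquad X_a=\frac{h_a(x)}{\kappa(x)},\qquad Z_b=S_b\kappa(\xi).\tag{10}$$

For any record, let $\tau=i$ if $A_i$ occurs on all but finitely many trials, and let $\tau=0$ if both responses occur infinitely often.

LEMMA 6. *For such a set of learners, one of the following holds.*

a. *All members have the same $\kappa$.*

b. *No member is sensitive. There are linearly independent positive analytic functions $\kappa_1,\kappa_2$ on $(0,1)$ such that each member has $\kappa=k_1\kappa_1+k_2\kappa_2$ with $k_1,k_2\ge0$. For $i=1,2$, the formula*

$$Q^i_x(w)=\pi_w\,S_w\kappa_i(x)/\kappa_i(x)$$

*defines a law under which $\tau=i$ with probability* 1.

*Proof.* Let $\kappa_*$ be the average of the functions $\kappa$ of finitely many members. For each of these members, $K=\kappa/\kappa_*$ is meromorphic on $[0,1]$ and bounded, hence analytic. The function $R_*=S_1\kappa_*/\kappa_*$ is the average of the products $KR$, while the average of the $K$ is 1. So $R_*$ is analytic on $[0,1]$, and $0<R_*<1$ in the interior.

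By (10), each $\kappa$ satisfies $S_1\kappa+S_2\kappa=\kappa$ and $S_e\kappa=S_{i(e)}\kappa$, and so does $\kappa_*$. Consequently

$$K=R_*\,(K\circ g_1)+(1-R_*)\,(K\circ g_2),\tag{11}$$

$$K\circ g_e=K\circ g_{i(e)}.\tag{12}$$

If a continuous solution of (11) attains its maximum or minimum at an interior point $y$, it does so at all $g_1^n(y)$ and $g_2^n(y)$, and thus at both endpoints. A solution is therefore determined by its two boundary values. In particular, any three of the functions $\kappa$ are linearly dependent.

Suppose that (a) fails, and form $\kappa_*$ from two members with different $\kappa$. These functions are linearly independent, since both equal 1 at $\xi$. The span of their ratios $K$ thus contains the constants and a function $\gamma$ with $\gamma(0)=0$ and $\gamma(1)=1$. By the maximum principle just proved, $0<\gamma<1$ in the interior. Put

$$\kappa_1=\gamma\kappa_*,\qquad \kappa_2=(1-\gamma)\kappa_* .$$

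Every member's $\kappa$ is a combination of these. The coefficients are the boundary values of $\kappa/\kappa_*$, so they are nonnegative.

If $i(e)=1$, then (12) for $\gamma$ gives $g_e(1)=1$. Since $\gamma$ is injective on a left neighborhood of 1, $g_e=g_1$ near 1, and hence everywhere. The case $i(e)=2$ is symmetric. So no member is sensitive.

Finally, consider the process with these operators and response function $R_*$. Equation 11 for $\gamma$ at the endpoints gives $R_*(0)=0$ and $R_*(1)=1$. Thus $1-R_*\circ g_1^n$ and $R_*\circ g_2^n$ tend to 0 geometrically, and the probability of repeating one response forever is bounded below over all states. By Lévy's zero-one law, $\tau\ne0$ with probability 1. Evaluated along the process, $\gamma$ is a bounded martingale, so $\gamma(x)$ is the probability that $\tau=1$. By the Markov property, $Q^i_x$ is the law of this process conditioned on $\tau=i$. Q.E.D.

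## 5. WHAT GROUP DATA DETERMINE

A population $F$ produces records with law $P_F=\int P_s\,dF$. This is all that could be learned from unlimited numbers of subjects and trials. Define probability measures on the space of laws by

$$D_s=\sum_{i=0}^2P_s(\tau=i)\,\delta_{P_s(\,\cdot\,\mid\,\tau=i)},\qquad D_F=\int D_s\,dF,$$

omitting terms of weight zero. Thus $D_F$ is the distribution of a randomly chosen subject's own law, conditioned on the value of $\tau$ that the subject realizes.

THEOREM 1. *Let $F$ and $F'$ be populations of nondegenerate learners. Then $P_F=P_{F'}$ if and only if $D_F=D_{F'}$.*

THEOREM 2. *Let $F$ and $F'$ be populations of nondegenerate learners with $P_F=P_{F'}$. For every Borel set $\mathcal B$ of laws,*

$$F(s\text{ is sensitive and }P_s\in\mathcal B)=F'(s\text{ is sensitive and }P_s\in\mathcal B).$$

*In particular, if all members of $F$ are sensitive, $P_s$ has the same distribution in the two populations.*

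*Proof of Theorems 1 and 2.* The mean of $D_s$ is $P_s$, so $D_F=D_{F'}$ implies $P_F=P_{F'}$.

Conversely, suppose that $P_F=P_{F'}$. Let $\nu=F-F'$ on the disjoint union of the two underlying spaces, and choose $\varepsilon$ so that (2) holds on both. Apply Lemma 3 with $M=1$. Disintegrate $|\nu|$, restricted to $\Lambda$, with respect to $\sigma$, and restore the sign of $\nu$. This gives finite signed measures $\nu_c$ carried by the sets $\{\sigma=c\}$. There are only countably many words, so for almost every $c$,

$$\int X_aZ_b\,d\nu_c=0\qquad\text{for all }a,b.\tag{13}$$

Fix such a $c$, and use the common state variable of (10) on $\{\sigma=c\}$. The initial state $x$ is a measurable function of $s$. Indeed, $h_a(x)=X_a/X_\emptyset$, and by Lemma 4 the functions $h_a$, for reward words $a$, together embed $[0,1]$ continuously in a product of lines.

*Case* a. By (13) with $b$ empty, the image of $\nu_c/\kappa(x)$ under $s\mapsto x$ annihilates the space $V$. It is zero by Lemma 4. Hence the image of $\nu_c$ under $s\mapsto x$ is zero. Here $P_s$ depends only on $x$, and either all members are sensitive or none is. Therefore

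$$\int D_s\,d\nu_c=0,\qquad \int_{\{\text{sensitive}\}}\delta_{P_s}\,d\nu_c=0.\tag{14}$$

*Case* b. Here

$$Z_b=k_1\,S_b\kappa_1(\xi)+k_2\,S_b\kappa_2(\xi).$$

The two functions $b\mapsto S_b\kappa_i(\xi)=h_b(\xi)\kappa_i(y_b)$ are linearly independent, because $Y$ is a set of uniqueness. So $k_1$ and $k_2$ are fixed linear combinations of two of the $Z_b$. In particular they are bounded and measurable, and (13) yields

$$\int h_a(x)\,\frac{k_i}{\kappa(x)}\,d\nu_c=0,\qquad i=1,2.$$

Since $1/\kappa(x)=X_\emptyset$ is bounded, the measure $(k_i/\kappa(x))\,\nu_c$ is finite. By Lemma 4, its image under $s\mapsto x$ is zero. Now (10) and Lemma 6 give

$$D_s=\sum_{i=1}^2\frac{k_i}{\kappa(x)}\,\kappa_i(x)\,\delta_{Q^i_x}.$$

The integral of $D_s$ over $\{t\le x\le1-t\}$ is therefore zero for each $t>0$. Letting $t\to0$ gives the first equation in (14). The second holds because no member is sensitive.

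Integrating over $c$, we obtain (14) with $\nu_c$ replaced by the restriction of $\nu$ to $\Lambda$. Taking means gives $\int_\Lambda P_s\,d\nu=0$. The restriction of $\nu$ to the complement of $\Lambda$ thus satisfies the hypothesis of Lemma 3 with $M=r^{1/2}$, and the argument can be repeated. Since $\mu\ge\varepsilon^6$, finitely many repetitions exhaust both populations. Adding the resulting equations proves both theorems. Q.E.D.

COROLLARY. *Fix $\pi_1,\pi_2\in(0,1]$ and $0<\varepsilon<1/2$. In model* (1), *distinct distributions of $(p_1,\theta_1,\theta_2)$ on $(0,1)\times[\varepsilon,1-\varepsilon]^2$ produce distinct distributions of records.*

*Proof.* These learners are nondegenerate by Lemma 2. The conjugacy in Lemma 5 preserves $\lambda_i=1-\theta_i$. Learners with the same signature therefore have the same operators and the same $H$. The conjugacy then fixes $Y$ pointwise and is the identity. Only Case a occurs, and the preceding proof shows that the distribution of $P_s$ is determined. The three parameters can be read from the probabilities that $P_s$ assigns to the first two trials. Q.E.D.

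Theorem 2 bears on the assumption behind (1), that nonreward has no effect. A nonreward event $e$ has the identity operator if and only if $P_s(A_1\mid ae)=P_s(A_1\mid a)$ for all words $a$, and such a learner is sensitive. Under partial reinforcement, then, the proportion of subjects unaffected by that event is determined within the whole class of populations of nondegenerate learners.

The next theorem shows that the conditioning in Theorem 1 cannot be removed.

THEOREM 3. *Let $s$ be nondegenerate and not sensitive, with $R(0)=0$ and $R(1)=1$. There are nondegenerate learners $s_+$ and $s_-$, with different probabilities of absorption on $A_1$, such that $P_s=(P_{s_+}+P_{s_-})/2$.*

*Proof.* By Montel's theorem, $U=T_1+T_2$ is compact on the bounded analytic functions on a small complex neighborhood of $[0,1]$. It preserves values at 0 and 1. On functions vanishing at both points, $1-U$ is injective by the maximum principle of Lemma 6, and hence invertible. With $I(y)=y$, the function

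$$\gamma=I+(1-U)^{-1}(UI-I)$$

is analytic and satisfies $U\gamma=\gamma$. As in Lemma 6, it is the probability of absorption on $A_1$, and $0<\gamma(x)<1$.

Put

$$K_\pm=1\pm t(\gamma-\gamma(x)),\qquad R_\pm=R\cdot(K_\pm\circ g_1)/K_\pm .$$

For small $t>0$, replacing $R$ by $R_\pm$ gives learners $s_\pm$, for which $T_e^\pm f=T_e(K_\pm f)/K_\pm$. They are therefore nondegenerate, and $P_{s_\pm}(w)=\pi_wT_wK_\pm(x)$. These laws average to $P_s$, and their absorption probabilities are $\gamma(x)[1\pm t(1-\gamma(x))]$. Q.E.D.

For an extreme instance, take (1) with $\pi_1=\pi_2=1$, $\theta_1=\theta_2=\theta$, and $p_1=1/2$. Then $\gamma(p)=p$. Conditioned on $\tau=1$, a subject's probability $q$ of $A_1$ starts at $(1+\theta)/2$. It becomes $(1-\theta)q+\theta$ after $A_1$, and $(1-\theta)q+\theta^2$ after $A_2$. This is again a linear learner, but one certain to end on $A_1$. A group of identical, unbiased animals thus produces exactly the same data as an even mixture of these predisposed animals and their mirror images.

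Two further examples, both with continuous reinforcement, concern the hypotheses of Theorem 1.

*Nondegeneracy cannot be dropped.* Take

$$R(y)=\frac{1+y}{3},\qquad g_1(y)=1-\frac{1-y}{4(1+y)},\qquad g_2(y)=\frac{y}{4(2-y)}.$$

Both $T_1$ and $T_2$ preserve the affine functions, so $P_s$ is affine in $x$. Also $\tau=0$ with probability 1. In a population with this rule, only the mean initial state is determined.

*Analyticity cannot be weakened to infinite differentiability.* Take (1) with $\theta_1+\theta_2>1$ and initial state $x$ in the gap $(1-\theta_2,\theta_1)$, which is never revisited. Precede both operators by a smooth diffeomorphism that is close to the identity, equals it outside the gap, and sends $x\pm t$ to $x$. The resulting learners, started at $x\pm t$, differ from the original only in the probability of the first response. Their laws average to the original law, but their conditioned laws differ from its conditioned laws.

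## 6. THE NUMBER OF SUBJECTS

We now return to (1). The first result shows that more trials cannot take the place of more subjects.

LEMMA 7. *For fixed $\pi_1,\pi_2>0$, the laws of model* (1) *with parameters in $(0,1)^3$ are mutually absolutely continuous. Hence no nonconstant function of the parameters can be estimated consistently from one record.*

*Proof.* There are finitely many alternations with probability 1 (Norman, 1968b, Lemma 2). Each law is therefore carried by the countably many sets "$w$, then $A_i$ forever." Give such a set the reference law in which the outcomes after $w$ are independent, with reward probability $\pi_i$. The density of $P_s$ on it is $P_s(w)$ times the product of the successive probabilities of $A_i$. Rewards have positive frequency almost surely, so these probabilities approach 1 geometrically and the product is positive. Thus all the laws have the same null sets, and hence the same limits in probability. Q.E.D.

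Fix $0<\varepsilon<1/2$ and let $\Theta=[\varepsilon,1-\varepsilon]^3$. For distributions on $\Theta$, let $d(F,F')$ be the Wasserstein distance, the supremum of $\int f\,d(F-F')$ over $f$ with Lipschitz constant 1. Put

$$\mathcal R_N=\inf_{\hat F}\sup_F E\,d(\hat F,F),$$

where $\hat F$ may use the complete records of $N$ independent subjects whose parameters $(p_1,\theta_1,\theta_2)$ are drawn from $F$.

THEOREM 4. *There are positive constants $c,C$, depending only on $\varepsilon,\pi_1,\pi_2$, such that $\mathcal R_N\ge c/\log N$ for all $N\ge2$. If $\min(\pi_1,\pi_2)<1$, then also $\mathcal R_N\le C/\log N$.*

*Proof.* For the lower bound, fix $p_1=\theta_2=1/2$ and vary $\theta_1$. Let $U=\sum_e\pi_eT_e$ and $B(p)=p(1-p)$. By Norman (1968b, Lemma 1), $\|U^nB\|\to0$ at $\theta_1=1/2$. Since $U^nB$ vanishes at 0 and 1, $U^mB\le B/2$ for some $m$. Each ratio $U^nB/B$ is a polynomial in $p$ and $\theta_1$. Thus $U^mB\le 3B/4$ for $\theta_1$ in an interval $J\subset[\varepsilon,1-\varepsilon]$ about $1/2$, and there $U^nB\le C\beta^n$ with $\beta<1$.

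An alternation between trials $j$ and $j+1$ has probability at most $2U^{j-1}B(p_1)$. So, except with probability $C\beta^n$, the record is obtained from its first $n$ events by repeating the last response with independent outcomes.

For a word $w$ of length $n$, $T_w1(p_1)$ is a polynomial in $\alpha=1-\theta_1$. On the complex disk $|\alpha|\le1-\varepsilon/2$, all states generated by (1) have modulus at most $4/\varepsilon$, so this polynomial is bounded by $C^n$. On $J$ it differs from its Taylor polynomial in $\alpha$ of degree $k-1$ by at most $C^n\zeta^k$, where $\zeta=(1-\varepsilon)/(1-\varepsilon/2)$. Two distributions on $J$ with equal moments of orders below $k$ therefore give record laws within total variation distance

$$C^n\zeta^k+C\beta^n .$$

This is at most $1/(2N)$ for suitable $n$ and $k$ of order $\log N$.

Take the images of $(1\pm\cos k\phi)\,d\phi/\pi$, $0\le\phi\le\pi$, under $\phi\mapsto\cos\phi$, and rescale them to $J$. Their moments of orders below $k$ agree. Their distance is a constant multiple of

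$$k^{-1}\int_0^\pi|\sin k\phi|\,\sin\phi\,d\phi\ \ge\ c/k .$$

The corresponding laws of $N$ records are within total variation distance $1/2$. The two-point testing bound gives $\mathcal R_N\ge c/\log N$.

For the upper bound, suppose by symmetry that $\pi_1<1$, and let $e$ be an unrewarded $A_1$. The map from $\Theta$ to

$$(y_1,y_2,y_3)=\big(p_1,\ g_1(p_1),\ g_2(g_1(p_1))\big)$$

is bi-Lipschitz onto its image, and $\omega=y_1(1-y_2)$ is bounded away from 0. Since $g_e$ is the identity,

$$P_F(e^i\,1\,e^j\,2\,e^l)=\pi_1\pi_2(1-\pi_1)^{i+j+l}\int y_1^iy_2^jy_3^l\,\omega\,dF.\tag{15}$$

Let $f$ have Lipschitz constant 1 and vanish somewhere on $\Theta$. As a function of $y$, $f/\omega$ extends to $[0,1]^3$ with uniform bounds on its size and Lipschitz constant. By Jackson's theorem it is within $C/k$ of a polynomial of degree at most $k$ in each variable. This polynomial is uniformly bounded on the cube, so the absolute values of its coefficients sum to at most $C^k$. Hence

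$$d(F,F')\le C/k+C^k\max_w|P_F(w)-P_{F'}(w)|,$$

where $w$ ranges over the words in (15) with $i,j,l\le k$.

Choose $\hat F$ to minimize, to within $1/N$, the largest discrepancy between $P_{\hat F}(w)$ and the observed frequencies of these words. Then

$$E\,d(\hat F,F)\le C/k+C^k(k+1)^3N^{-1/2}.$$

Taking $k$ to be a sufficiently small multiple of $\log N$ completes the proof. Q.E.D.

Equation 15 gives an elementary proof of the corollary under partial reinforcement, since unrewarded trials sample the same state repeatedly. That device is unavailable under continuous reinforcement, or whenever every outcome changes the state, and Theorems 1 and 2 do not use it. We have not determined the rate of estimation in those cases, nor treated multidimensional states or populations violating (2).
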